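# STRADDLE: Constant-Overhead Online Task Assignment for Two-Label Questions with a Common Prior and Known Worker Qualities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system must choose questions for each arriving worker without knowing who will come next. Quality-aware systems such as QASCA optimize the next assignment, but give no guarantee on the final result. We prove such a guarantee for independent two-label questions with a common prior, and any fixed sequence of workers whose confusion matrices are revealed to the system. The benchmark is the best adaptive policy that knows the whole sequence in advance and asks each worker $k$ questions.

A two-queue rule that asks at most $24k$ questions per worker matches the benchmark's expected Accuracy, up to a term that vanishes as the pool grows with $k$ fixed. The factor does not depend on the workers, their order, the prior or the accuracy attained. The rule also matches any fixed attainable F-score target with a constant factor, up to a term that vanishes as both classes grow. For symmetric workers and a uniform prior, ordinary uncertainty sampling needs exactly the factor 2. For general confusion matrices, no constant factor suffices for it. Finally, no online policy achieves a factor below $e/(e-1)$, and none achieves any constant if questions may have different priors.

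**Keywords:** Crowdsourcing; Online Task Assignment; Competitive Analysis

## 1. INTRODUCTION

In crowdsourced entity resolution or sentiment analysis, workers of varying quality arrive one after another. Each receives a small batch of questions, called a HIT. Zheng et al. [20] proposed choosing the HIT according to the requester's evaluation metric and the arriving worker's confusion matrix. Their system, QASCA, selects the $k$ questions that maximize an estimate of Accuracy or F-score one step ahead.

The requester, however, cares about the quality after the last HIT, and good planning for that moment appears to need knowledge of the future. If experts will come later, early workers should be concentrated on questions the experts will not reach. If later workers can only confirm positive questions, candidates should be prepared for them. The guarantees we know of assume a stationary or randomly ordered crowd (Section 6). This leaves a basic question: *how much larger must the HITs of an online system be to match a clairvoyant one?*

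Two issues make this difficult.

• **Information is not interchangeable.** One worker may supply strong evidence for one label and little for the other. Evidence may also come in arbitrarily small or large amounts.

• **The right depth is unknown.** How confident the system should become about each question depends on workers who have not arrived.

**Our solution.** We keep the tentatively negative and tentatively positive questions in two queues, and give each worker the least confident questions of both. We call this rule STRADDLE. It does not look at the worker before choosing the HIT.

Our contributions, all for two labels and known confusion matrices, are as follows. "Matches" means up to the lower-order terms stated in the theorems.

(1) For every common prior and worker sequence, STRADDLE with $24k$ questions per HIT matches the Accuracy of every clairvoyant policy with $k$ (Theorem 1).

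(2) It also matches any fixed attainable F-score, with a factor that depends only on the metric and the target. For rare positives, one run serves both Accuracy and balanced F-score (Theorem 2).

(3) For symmetric workers and a uniform prior, uncertainty sampling matches the clairvoyant with factor 2, and with no smaller factor (Theorems 3 and 4).

(4) Some overhead is unavoidable, plain uncertainty sampling fails for general workers, and the common prior cannot be dropped (Theorem 4).

Section 2 gives the model and the rule. Sections 3–5 state the results, Section 6 reviews earlier work, and Section 7 concludes. All proofs are in the Appendix.

## 2. THE TASK ASSIGNMENT PROBLEM

### 2.1 Question and Worker Model

There are $n$ questions with independent true labels in $\{0,1\}$, each equal to 1 with known probability $\pi\in(0,1)$. A sequence of $T$ workers is fixed in advance. Each worker appears once and has a confusion matrix [4]. This is a pair of distributions $M_0,M_1$ on a finite answer set, one for each true label. Answers are independent given the labels. The matrices are otherwise unrestricted.

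Under any adaptive assignment, the labels remain independent given the answers. The posterior probability $p_i$ that question $i$ is positive is a martingale.

### 2.2 Task Assignment

**DEFINITION 1.** *A $k$-policy gives each worker at most $k$ distinct questions, chosen using earlier answers and possibly randomness. At the end it returns a set $S$ of questions labeled positive. It is* clairvoyant *if it knows the whole worker sequence from the start. It is* online *if it knows only the workers who have arrived.*

Let TP, FP and FN count the true positives, false positives and false negatives of $S$. Let $Y$ be the number of positive questions. For $\theta,\alpha\in(0,1)$, define
$$\mathrm{cost}_\theta=\theta\,\mathrm{FP}+(1-\theta)\,\mathrm{FN},\qquad F_\alpha=\frac{\mathrm{TP}}{\alpha|S|+(1-\alpha)Y},$$
with $0/0=0$. Accuracy equals $1-2\,\mathrm{cost}_{1/2}/n$. We write
$$\mu=\max\{1,\,n\pi(1-\pi)\},\qquad \xi=\mu^{9/10}+k\mu^{1/5}.$$
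For large $\mu$, the best cost with no answers is of order $\mu$. So for fixed $k$, an error of $O(\xi)$ is of lower order even when positives are rare.

### 2.3 Workflow of STRADDLE

The rule STRADDLE$(\theta,k)$ is defined for $\pi\le\theta$. Otherwise we exchange the two labels, which replaces $(\pi,\theta)$ by $(1-\pi,1-\theta)$.

Let $\omega(x)=x/(1-x)$ and $\delta=1/\max\{50,\lceil\mu^{1/10}\rceil\}$. Let $d$ be the least multiple of $\delta$ strictly greater than $\ln(\omega(\theta)/\omega(\pi))$. Put $\rho=e^d\omega(\pi)$, so that $\omega(\theta)<\rho\le e^\delta\omega(\theta)$. A question with posterior $p$ has *score* $z=\omega(p)/\rho$.

All questions start in the *lower* queue with score $e^{-d}$, and the *upper* queue starts empty.

1. **HIT request.** Assign the $m_-=\lceil 6k/(1-\theta)\rceil$ lower questions of largest score and the $m_+=\lceil 6k/\theta\rceil$ upper questions of smallest score. If a queue is too short, assign all of it.
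2. **HIT completion.** Update the posteriors. Move a lower question up if $z\ge e^{\delta}$, and an upper question down if $z\le e^{-\delta}$.
3. **Result.** Whenever the requester stops, return the upper queue.

The worker's matrix is used only in step 2. With two heaps and fixed $\theta$, a HIT takes $O(k\log n)$ operations.

## 3. GUARANTEES FOR QUALITY METRICS

### 3.1 Accuracy

**THEOREM 1.** *In the model of Section 2, take any worker sequence. Run STRADDLE$(\theta,k)$ and any clairvoyant $k$-policy on independent copies of the questions, and mark the latter's quantities by a star. Then*
$$\mathbb E\,(\mathrm{cost}_{\theta'}-\mathrm{cost}^*_{\theta'})^+=O(\xi)$$
*for $\theta'=\theta$, and also for every $\theta'$ with $8\pi\le\theta'\le\theta$. The implied constant depends only on $\theta$.*

For $\theta=1/2$, a HIT has at most $24k$ questions, and the expected Accuracy is at least the clairvoyant optimum minus $O(\xi/n)$. The rule does not use $T$, so this holds for every prefix of the worker sequence.

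The proof uses one potential for each queue and each confidence level. While a queue has enough questions below a level, STRADDLE reduces that potential as fast as any $k$-policy can, whoever the worker is. When the queue has too few, its deficit at that level is bounded by a convex combination of its deficits at two levels where it is working. So it never falls far behind at any level.

### 3.2 F-score

The inequality $F_\alpha\ge\lambda$ corresponds to a linear cost with threshold $\alpha\lambda$ [15, 20]. This gives a guarantee for the true expected F-score, with no ratio-of-expectations approximation.

**THEOREM 2.** *Fix $\alpha,\lambda\in(0,1)$. In the model of Section 2, suppose some clairvoyant $k$-policy has $\mathbb E F_\alpha\ge\lambda$. Then STRADDLE$(\alpha\lambda,k)$ has*
$$\mathbb E F_\alpha\ge\lambda-O(\sqrt{\xi/\mu}).$$
*If $\alpha\lambda\ge8\pi$, the same holds for STRADDLE$(\alpha,k)$, which does not use $\lambda$. The implied constants depend only on $\alpha$ and $\lambda$.*

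**EXAMPLE 1.** Suppose 1% of the pairs in an entity resolution job are matches. A single run of STRADDLE$(1/2,k)$ asymptotically matches the clairvoyant's Accuracy. It also matches every attainable balanced F-score of at least $0.16$, although the clairvoyant may use a different policy for each metric.

## 4. UNCERTAINTY SAMPLING FOR SYMMETRIC WORKERS

A worker is *symmetric* if she gives the true label with the same probability $(1+s)/2$ for both labels, where $s\in[0,1]$. This is the Worker Probability model of [20]. *Uncertainty sampling* $\mathrm{US}_m$ assigns the $m$ questions with posterior closest to $1/2$ and returns the most likely labels.

**THEOREM 3.** *Let $\pi=1/2$ and $n\ge2k$. For every sequence of symmetric workers, the expected Accuracy of $\mathrm{US}_{2k}$ is at least that of every clairvoyant $k$-policy minus $O(n^{-1/5}+k/n)$. The implied constant is absolute.*

## 5. LIMITS OF ONLINE ASSIGNMENT

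Fix $k$ and $m$. An $m$-policy *falls short* if there is $\varepsilon>0$ such that, on instances with arbitrarily large $n$, its expected Accuracy is at least $\varepsilon$ below that of a clairvoyant $k$-policy.

**THEOREM 4.**

*(a) If $m<2k$, then $\mathrm{US}_m$ falls short with $\pi=1/2$ and symmetric workers.*

*(b) If $m<\frac{e}{e-1}k$, then every online $m$-policy falls short with $\pi=1/2$ and symmetric workers.*

*(c) For every $m$, $\mathrm{US}_m$ falls short with $\pi=1/2$ and general confusion matrices.*

*(d) If questions may have different known priors, then for every $m$, every online $m$-policy falls short, even with symmetric workers.*

## 6. RELATED WORK

**Task Assignment:** QASCA [20] supplies our model and metrics, and solves a one-step problem. Chen et al. [2] and Hu and Frazier [6] treat allocation as a Markov decision process with a stationary crowd. Karger et al. [7] and Khetan and Oh [9] obtain order-optimal minimax budgets for randomly drawn workers. Their workers have unknown reliability, which our model does not cover. Ho et al. [5] compete, under stochastic arrivals, with an offline assignment that meets a sufficient condition for accuracy. Massoulié and Xu [14] and Shah et al. [17] study throughput for a fixed pool of experts. To our knowledge, Theorem 1 is the first guarantee against the fully adaptive clairvoyant optimum for arbitrary arrivals and confusion matrices.

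**Uncertainty Sampling:** Lewis and Gale [10] introduced the heuristic, and already drew examples from both sides of the threshold. The closest analysis is by Manino et al. [13]. They view uncertainty sampling with known, randomly drawn symmetric workers as a stopped random walk, and compare it with uniform allocation. Their final confidence level reappears in our proof of Theorem 3.

**Sequential Testing:** That different experiments suit different hypotheses goes back to Chernoff [3]; see [11] for a recent treatment. Our logarithmic potentials derive from Wald's sample-size formulas [19]. Paying for overshoot with a doubled interval is in the spirit of Lorden's bound [12] and of bin covering [1].

**Other Tools:** Comparison with a benchmark that has fewer resources follows Sleator and Tarjan [18]. We also use the representation of concave risks as mixtures of threshold risks [16], and the crossing criterion for convex order [8].

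## 7. CONCLUSIONS AND FUTURE WORK

For two labels, a common prior and known confusion matrices, foresight and worker-specific routing together are worth only a constant factor in HIT size, up to lower-order terms. For Accuracy, the best factor lies between $e/(e-1)$ and 24. We have not optimized the upper bound or the additive terms. It remains to find the exact factor, to treat more than two labels, and to learn the confusion matrices during the run.

## APPENDIX

## A. POTENTIAL FUNCTIONS

### A.1 The Effect of One Answer

For a worker $(M_0,M_1)$ and $a>0$, define
$$W(s)=\min\{1,s\}-\sum_y\min\{M_1(y),sM_0(y)\}\ge0,\qquad \iota_a=\int_{e^{-a}}^{e^a}W(s)\,\frac{ds}{s^2}.$$

**LEMMA 1.** *Let $h$ be a $C^1$ function with $-h''(x)=1/x^2$ on a compact interval $I\subset(0,\infty)$, and affine on either side of $I$. Let $u,v$ be fixed positive multiples of $1-p$ and $p$, and let $z=v/u$. The expected decrease of $u\,h(z)$ caused by one answer is*

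*(i) at most $u\iota_a$ if $I=[x,xe^a]$ for some $x$;*

*(ii) at least $u\iota_a$ if $I\supseteq[ze^{-a},ze^a]$.*

PROOF. Up to a linear function of $(u,v)$, which is a martingale, we have
$$u\,h(z)=\int_I\min\{v,xu\}\,\frac{dx}{x^2}.$$
This also defines $u\,h(z)$ at $u=0$. If $p\in\{0,1\}$, nothing changes, so assume $0<p<1$.

An answer $y$ of probability $P(y)$ changes $(u,v)$ to $(uM_0(y),vM_1(y))/P(y)$. Hence $\min\{v,xu\}$ decreases by $vW(x/z)$ in expectation. The total expected decrease is
$$u\int_{I/z}\frac{W(s)}s\,\frac{ds}s.$$
This gives (ii).

For $s\le1$, the function $W(s)/s=1-\sum_y\min\{M_1(y)/s,M_0(y)\}$ is nondecreasing. For $s\ge1$, both $W(s)$ and $W(s)/s$ are nonincreasing. So a window of logarithmic length $a$ can be slid into $[e^{-a},e^a]$ without decreasing the integral. This gives (i). □

### A.2 The Two Families

Put $E_a=e^a-1$, $\sigma_a=a/E_a\in(0,1)$ and $b(z)=z-1-\ln z$. We measure the clairvoyant by
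$$f_a(z)=\frac1{E_a}\int_{e^{-a}}^1\min\{z,x\}\frac{dx}{x^2}=\begin{cases}z,&z\le e^{-a},\\ \sigma_a-b(z)/E_a,&e^{-a}\le z\le1,\\ \sigma_a,&z\ge1.\end{cases}$$
Let $c=7/40$, $d_0=\min\{d,2\}$ and $K=e^{d-d_0}$. Define the levels
$$l_a=\begin{cases}e^{-a},&a<d_0,\\ e^{-a}/K,&a\ge d_0.\end{cases}$$
They decrease strictly in $a$. Also $l_\delta=e^{-\delta}$ and $l_{d_0}=e^{-d}$, and $d_0$ is a multiple of $\delta$. The next lemma provides the function by which we measure STRADDLE.

**LEMMA 2.** *Let $a$ and $d$ be positive multiples of $\delta$. There is a nondecreasing concave $C^1$ function $G=G_a$ on $[0,\infty)$ such that:*

*(a) $-G''(z)=c/(KE_az^2)$ on $I=[e^{-a}l_{a+\delta},\,e^{a+\delta}]$, and $G$ is affine on either side of $I$;*

*(b) $G(1)=\sigma_a$;*

*(c) $G(z)\ge z$ for $0\le z\le l_a$;*

*(d) if $a\ge d_0$, then $G(e^{-d})\le f_a(e^{-d_0})/K$.*

PROOF. By concavity, it suffices to check (c) at $0$ and $l_a$. Let $\tilde b$ equal $b$ on $I$, extended by its tangents. Then $\tilde b(0)=a+\ln(1/l_{a+\delta})$. In Cases 1 and 2 we take
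$$G(z)=\sigma_a-\frac{c\,\tilde b(z)+\gamma(1-z)}{KE_a}$$
for a suitable $\gamma$. This satisfies (a) and (b). It is nondecreasing if $\gamma\ge c(1-e^{-a-\delta})$, and therefore if $\gamma\ge2ca$. Moreover, $G(0)\ge0$ exactly when $c\tilde b(0)+\gamma\le Ka$.

We use the increasing function
$$\kappa(x)=\frac{b(e^{-x})}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2-1,\qquad \frac x2\le\kappa(x)\le\frac x2+\frac{x^2}{12}.$$

*Case 1: $K=1$.* Take $\gamma=(1-c)\min\{\kappa(a),2a/3\}$, which is at least $(1-c)a/2\ge2ca$. Here $\tilde b(0)=2a+\delta$. If $a\ge2\delta$, then $c\tilde b(0)+\gamma\le(0.4375+0.55)a$. If $a=\delta$, it is at most $(0.525+0.42)a$. So $G(0)\ge0$.

For $0<x\le a$,
$$E_a\,(G-f_a)(e^{-x})=(1-e^{-x})\big((1-c)\kappa(x)-\gamma\big).$$
At $x=a$ this is nonnegative, which gives (c). At $x=d\le\min\{a,2\}$ it is nonpositive, because $\kappa(d)\le\min\{\kappa(a),2d/3\}$. This gives (d).

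*Case 2: $K>1$ and $a<2$.* Condition (d) is vacuous. Take $\gamma=K(1-c)a/2\ge2ca$. Then $c\kappa(a)+\gamma\le K\kappa(a)$, which says $G(e^{-a})\ge e^{-a}$.

The value $\tilde b(0)$ is $2a+\delta$, plus $\ln K$ when $a=2-\delta$. In either case it is at most $3aK$. Thus $c\tilde b(0)+\gamma\le(0.525+0.4125)Ka$, and $G(0)\ge0$.

*Case 3: $K>1$ and $a\ge2$.* Put $z_0=e^{-2}$ and
$$A=\frac{(K-1)a+1+z_0-c(2+\ln K)}{K-z_0}.$$
Then $A\ge0$, and $A\le a$ because $1+z_0\le a(1-z_0)$. On $[e^{-2a-\delta},Ke^{a+\delta}]$ define
$$H(x)=a-1-z_0+A(x-z_0)+c\ln(x/z_0),$$
and extend $H$ by its tangents. Let $G(z)=H(Kz)/(KE_a)$. This function is increasing and satisfies (a). Since $H(K)=Ka$ and $H(z_0)=E_af_a(z_0)$, it satisfies (b) and (d).

For (c), first
$$H(0)\ge a-1-z_0-az_0-c(2a+\delta-1).$$
The right side increases with $a$, and at $a=2$ it equals $1-3z_0-c(3+\delta)>0$. Second,
$$H(e^{-a})-E_ae^{-a}\ge(1-c)(a-2)-(a+1)(z_0-e^{-a})\ge(1-c-4z_0)(a-2)\ge0.$$
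Here we used $(y+3)(1-e^{-y})\le4y$ with $y=a-2$. □

We also need derivative bounds. By (b), (c) and concavity, $0\le G'(1)\le1$. Then (a) gives
$$0\le G'\le1+e^{2a+\delta}/E_a,\qquad 0\le G(z)-zG'(z)\le2.$$
These are the two partial derivatives of $uG(v/u)$. So that function is $O(1/\delta)$-Lipschitz in $(u,v)$ whenever $\delta\le a\le\ln(1/\delta)+\delta$.

## B. PROOF FOR THEOREM 1

We may assume $\pi\le\theta$, so $n\pi=O(\mu)$. For each question put $u=\rho(1-p)$ and $v=p$, so its score is $z=v/u$. Time $t$ means after $t$ HITs. All implied constants depend only on $\theta$.

**Step 1: Potentials.** Let $J=\lceil\delta^{-1}\ln(1/\delta)\rceil$. The *ordinary* indices are $j=\pm1,\dots,\pm J$, and for these we write $a=|j|\delta$. For $j<0$, define
$$(1+\sigma_a)\Phi_j=\sum_{\rm upper}\sigma_au+\sum_{{\rm lower},\ z>l_{a+\delta}}uG_a(z)+\sum_{{\rm lower},\ z\le l_{a+\delta}}v,$$
$$(1+\sigma_a)\Psi_j=\sum_i\frac{u_i^*}K\,f_a\!\Big(\frac{Kv_i^*}{u_i^*}\Big),\qquad \tau_j=\frac{\sigma_a}{1+\sigma_a}.$$
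For $j>0$, let $\bar G_a$ be the function of Lemma 2 for $d=\delta$, whose own parameter $K$ is 1. Define
$$(1+\sigma_a)\Phi_j=\sum_{\rm lower}\sigma_av+\sum_{{\rm upper},\ z<e^{a+\delta}}v\bar G_a(1/z)+\sum_{{\rm upper},\ z\ge e^{a+\delta}}u,$$
$$(1+\sigma_a)\Psi_j=\sum_iv_i^*\,f_a\!\Big(\frac{u_i^*}{Kv_i^*}\Big),\qquad \tau_j=\frac1{1+\sigma_a}.$$
Let
$$L(\tau)=\tau\sum_{\rm upper}u+(1-\tau)\sum_{\rm lower}v.$$
Add two *terminal* indices $-(J+1)$ and $J+1$, with $\tau_j=0$ and $\tau_j=1$ respectively. For these put $\Phi_j=L(\tau_j)$ and $\Psi_j=0$.

The numbers $\tau_j$ increase with $j$. Each question contributes between $0$ and $O(1)$ to each of the sums above. Write $\Delta_j=\Phi_j-\Psi_j$.

An ordinary $j<0$ is *busy* if at least $m_-$ lower questions have $z>l_{a+\delta}$. An ordinary $j>0$ is *busy* if at least $m_+$ upper questions have $z<e^{a+\delta}$. Terminal indices are always busy. The *frontier* indices $j_-<0<j_+$ are the busy indices closest to zero on each side. The indices that are not busy are exactly those strictly between $j_-$ and $j_+$.

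**Step 2: Busy indices keep pace.** Suppose an ordinary $j<0$ is busy at time $t$. Then $m_-$ lower questions are assigned, each with $l_{a+\delta}<z<e^\delta$. Each contributes $uG_a(z)$ to $(1+\sigma_a)\Phi_j$.

After the answer, such a question contributes at most the new value of $uG_a(z)$. If its score falls to $l_{a+\delta}$ or below, this is Lemma 2(c). If it moves up, this holds because $G_a\ge\sigma_a$ on $[1,\infty)$.

An assigned upper question contributes $\sigma_au$. Afterwards it contributes at most the new value of $\sigma_au$, by Lemma 2(c) and because $G_a\le\sigma_a$ on $[0,1]$. Therefore
$$(1+\sigma_a)\big(\Phi_j(t+1)-\Phi_j(t)\big)\le\sum_{\text{assigned lower}}\text{change in }uG_a(z)+\sum_{\text{assigned upper}}\text{change in }\sigma_au.\tag{1}$$

The second sum has conditional mean zero. A lower question has $\omega(p)<e^{2\delta}\omega(\theta)$, so $u\ge\rho e^{-2\delta}(1-\theta)$. Also $6ce^{-2\delta}\ge1$. By Lemma 1(ii), the conditional mean of the right side of (1) is at most
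$$-m_-\,\rho e^{-2\delta}(1-\theta)\frac{c\,\iota_a}{KE_a}\le-\frac{k\rho\,\iota_a}{KE_a}.$$
By Lemma 1(i), the clairvoyant decreases $(1+\sigma_a)\Psi_j$ by at most $k\rho\iota_a/(KE_a)$ in conditional expectation.

For a busy ordinary $j>0$, exchange the roles of the labels, and let $\bar\iota_a$ be $\iota_a$ for $(M_1,M_0)$. Upper questions have $v\ge e^{-\delta}\theta$. So the analogue of the right side of (1) has mean at most $-m_+e^{-\delta}\theta c\,\bar\iota_a/E_a\le-k\bar\iota_a/E_a$. Since $v^*\le1$, the clairvoyant's expected decrease is at most $k\bar\iota_a/E_a$.

In both cases we have bounded the increment of $\Delta_j$ by a variable with nonpositive conditional mean. Center that variable at busy times, use zero at other times, and sum. This gives a martingale $X_j$ with $X_j(0)=0$ and
$$\Delta_j(t+1)-\Delta_j(t)\le X_j(t+1)-X_j(t)\quad\text{whenever $j$ is busy at time }t.\tag{2}$$

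Each increment of $X_j$ is a sum of centered $O(1/\delta)$-Lipschitz functions of conditionally independent new posteriors. For one question, the expected conditional variances of the posterior increments sum to $\mathrm{Var}\,p_i(T)\le\pi(1-\pi)$. Hence $\mathbb E X_j(T)^2=O(\mu/\delta^2)$.

Let $N$ be the maximum of all $|X_j(t)|$ and all $|\sum_ip_i(t)-n\pi|$. Doob's $L^2$ inequality and $J\le\delta^{-2}$ give
$$\mathbb EN=O(\delta^{-2}\sqrt\mu).\tag{3}$$

**Step 3: Comparing STRADDLE's potentials.** At every time,
$$\Phi_j\le L(\tau_j)+O(k)\ \text{ if $j$ is not busy},\qquad L(\tau_j)\le\Phi_j+O(k)\ \text{ if }j\in\{j_-,j_+\}.\tag{4}$$
We check this for $j<0$; the other side is symmetric. If $j$ is not busy, fewer than $m_-$ questions contribute differently to $\Phi_j$ and $L(\tau_j)$. This gives the first inequality.

The second is trivial for a terminal index. For an ordinary index, Lemma 2(c) shows that only lower questions with $z>l_a$ can contribute less to $\Phi_j$ than to $L(\tau_j)$. If $j=j_-\le-2$, there are fewer than $m_-$ of them, since $j+1$ is not busy.

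If $j_-=-1$, we use the invariant that at most $m_-$ lower questions have $z>e^{-\delta}$. Initially there are none. If there are at most $m_-$, all are assigned, and questions arriving from the upper queue have $z\le e^{-\delta}$. So after the HIT, only the assigned lower questions can qualify. This proves (4).

We also bound the terminal indices. If $j_-$ is terminal, all but fewer than $m_-$ lower questions have $z\le l_{(J+1)\delta}\le\delta/K$. Moreover $\sum_iu_i\le e^dn\pi+\rho N$ and $e^d/K\le e^2$. If $j_+$ is terminal, all but fewer than $m_+$ upper questions have $u\le\delta v$, and $\sum_iv_i\le n\pi+N$. Therefore
$$\Delta_j=O(\delta\mu+N+k)\quad\text{for a terminal frontier index }j.\tag{5}$$

**Step 4: Comparing the clairvoyant's potentials.** The function
$$Q(s)=\sum_i\min\{su_i^*/K,\ (1-s)v_i^*\}$$
is concave on $[0,1]$. The integral formula for $f_a$ gives $\Psi_j=\int Q\,d\nu_j$, where $\nu_j$ is the following probability measure with mean $\tau_j$.

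- For ordinary $j<0$, it is the image under $s=x/(1+x)$ of the density $(1+x)/((E_a+a)x^2)$ on $[e^{-a},1]$.
- For ordinary $j>0$, it is the reflection of $\nu_{-j}$ about $1/2$.
- For terminal $j$, it is the point mass at $\tau_j$.

Let $j$ be not busy, and choose $w\in(0,1)$ with $\tau_j=w\tau_{j_-}+(1-w)\tau_{j_+}$. Put $\nu=w\nu_{j_-}+(1-w)\nu_{j_+}$. On the interior of the support of $\nu_j$, we have $\nu=\eta\nu_j$ for a constant $\eta\in[0,1]$.

Let $\ell$ be the affine function that agrees with $Q$ at the two ends of that support. Then $Q-\ell$ is nonnegative on the support and nonpositive outside it. Hence
$$\int(Q-\ell)\,d\nu\le\int(Q-\ell)\,d\nu_j.$$
The two measures have the same mean, so $w\Psi_{j_-}+(1-w)\Psi_{j_+}\le\Psi_j$. Since $L$ is affine, (4) now gives
$$\Delta_j\le w\Delta_{j_-}+(1-w)\Delta_{j_+}+O(k).\tag{6}$$

We also need the two frontier values to be spread around $\tau_j$:
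$$(\tau_j-\tau_{j_-})(\tau_{j_+}-\tau_j)\ge\frac{(\sigma_a-\sigma_{a+\delta})(1-\sigma_a)}{16}\ge g,\qquad g=\Omega(\delta^2).\tag{7}$$
For the first inequality, one frontier index is at least one grid step farther out than $j$, and the other has its $\tau$ beyond $1/2$. For the second, $(\ln\sigma_a)'=-\kappa(a)/a\le-1/2$. So $\sigma_a-\sigma_{a+\delta}=\Omega(\delta\sigma_a)$ and $1-\sigma_a=\Omega(\delta)$. Also $\sigma_a\ge e^{-a}\ge\delta/2$, whence $\sigma_a(1-\sigma_a)=\Omega(\delta)$.

**Step 5: Induction on time.** Fix a realization of both runs. For a sufficiently large constant $C_1$, put
$$\epsilon=C_1(N+k),\qquad B_j=C_1(\delta\mu+N+k)+\frac{2\epsilon}g\,\tau_j(1-\tau_j).$$
We claim that the following hold at every time.

- (A) $\Delta_j\le B_j$ for every busy ordinary index and every terminal frontier index.
- (B) $\Delta_j\le B_j-\epsilon$ for every index that is not busy.

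First, (A) at time $t$ implies (B) at time $t$. Indeed, $\tau_j(1-\tau_j)$ exceeds the $w$-average of $\tau(1-\tau)$ at the frontier by exactly the product in (7). So $wB_{j_-}+(1-w)B_{j_+}\le B_j-2\epsilon$, and (6) gives (B).

Second, (B) at all earlier times implies (A) at time $t$. Terminal indices are covered by (5), so let $j$ be ordinary and busy at time $t$.

Suppose $j$ was last not busy at time $s<t$. The next HIT changes $\Delta_j$ by $O(k)$, and (2) applies afterwards. Thus $\Delta_j(t)\le B_j-\epsilon+O(k)+2N\le B_j$.

Otherwise $j$ has been busy since time 0. Then $j<0$ and $l_{d_0}=e^{-d}>l_{a+\delta}$, which forces $a\ge d_0$. Lemma 2(d) gives $\Delta_j(0)\le0$, so $\Delta_j(t)\le2N\le B_j$. This proves the claim.

**Step 6: Conclusion.** At time $T$, choose $w$ with $w\tau_{j_-}+(1-w)\tau_{j_+}=1/2$. By (4), (A) and Jensen's inequality,
$$L(1/2)\le w\Psi_{j_-}+(1-w)\Psi_{j_+}+\max_jB_j+O(k)\le Q(1/2)+\max_jB_j+O(k).$$
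Equivalently,
$$\rho\sum_{\rm upper}(1-p_i)+\sum_{\rm lower}p_i\le\sum_i\min\Big\{\frac\rho K(1-p_i^*),\,p_i^*\Big\}+\mathcal R.\tag{8}$$
Here $\mathcal R\ge0$, and (3) gives $\mathbb E\mathcal R=O(\delta\mu+\delta^{-4}\sqrt\mu+\delta^{-2}k)=O(\xi)$.

We have $\rho/K=\min\{\rho,e^2\omega(\pi)\}$ and $e^2<8$. So every $\theta'$ in the theorem satisfies $\omega(\theta')\le\rho$ and $\rho/K\le e^\delta\omega(\theta')$.

Multiply (8) by $1-\theta'$. The left side is then at least STRADDLE's posterior expected cost. The sum on the right is at most the clairvoyant's posterior expected cost plus $(e^\delta-1)\sum_ip_i^*$, and this last term has mean $O(\delta\mu)$.

Finally, given the answers, either policy's cost has variance at most $\sum_ip_i(1-p_i)$, whose mean is at most $\mu$. Replacing posterior costs by realized costs therefore adds $O(\sqrt\mu)$. □

## C. PROOF FOR THEOREM 2

In both cases Theorem 1 applies with $\theta'=\alpha\lambda$. Expanding the definitions gives
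$$Z:=\mathrm{cost}_{\alpha\lambda}-(1-\lambda)Y=(\lambda-F_\alpha)\big(\alpha|S|+(1-\alpha)Y\big).$$
Since $\mathrm{Var}\,Y\le\mu$, Theorem 1 yields $\mathbb E(Z-Z^*)^+=O(\xi)$.

Put $\eta=\sqrt{\xi/\mu}$. We may assume $\eta\le\lambda/2$, since otherwise the claim is trivial. In particular $\mu=n\pi(1-\pi)\le n\pi$.

As $\mathbb EF_\alpha^*\ge\lambda$ and $F^*_\alpha\le1$, the event $\mathcal E=\{F^*_\alpha\ge\lambda-\eta\}$ has probability at least $\eta$. On $\mathcal E$, the denominator of $F_\alpha^*$ is at most $2Y^*/\lambda$. Hence on $\mathcal E$,
$$Z^*\le\beta+|Y^*-n\pi|,\qquad\text{where }\beta=2\eta n\pi/\lambda.$$
The two runs are independent, so
$$\eta\,\mathbb E(Z-\beta)^+\le\mathbb E\big[(Z-\beta)^+\mathbb 1_{\mathcal E}\big]\le\mathbb E(Z-Z^*)^++\sqrt\mu=O(\xi).$$
Thus $\mathbb EZ^+=O(\eta n\pi)$.

If $Y\ge n\pi/2$, then $\lambda-F_\alpha\le2Z^+/((1-\alpha)n\pi)$. By Chebyshev's inequality, the opposite event has probability at most $4/\mu=O(\eta)$. So $\lambda-\mathbb EF_\alpha\le O(\eta)$. □

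## D. PROOF FOR THEOREM 3

Write $y=2p-1$ and $\Lambda(y)=y\ln\frac{1+y}{1-y}$, an even convex function. For $r\in(0,1)$, let $\ell_r$ be its tangent at $r$. Let $\Lambda_r(y)$ equal $\Lambda(y)$ for $|y|\le r$, and $\ell_r(|y|)$ otherwise.

Put $x=\ln\frac{1+r}{1-r}$ and $\bar r=2r/(1+r^2)$, so that $\bar r$ has log-odds $2x$. Direct computation gives
$$\Lambda'(r)=x+\sinh x,\qquad \Lambda_r(1)=x+1-e^{-x}.$$

For convex $h$, an answer from a worker with parameter $s$ increases $h(y)$ in expectation by
$$\Gamma_h(y,s)=\sum_\pm\frac{1\pm ys}2\,h\Big(\frac{y\pm s}{1\pm ys}\Big)-h(y).$$
This is convex in $s$, because each summand is a perspective of $h$ composed with an affine map.

Now $\Lambda(y)$ is the posterior mean of the log-odds in favor of the true label. One answer raises those log-odds by $\Lambda(s)$ in expectation. So for $|y|<1$ and $s<1$,
$$\Gamma_\Lambda(y,s)=\Lambda(s).\tag{9}$$
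We need three inequalities.

(i) *$\Gamma_{\Lambda_r}(y,s)\le\Lambda_r(s)$ for all $y$.* This is trivial for $|y|=1$. For $s\le r$, it follows from (9) and the convexity of $\Lambda-\Lambda_r$. For $s=1$, the left side is $\Lambda_r(1)-\Lambda_r(y)$. On $[r,1]$, the left side is convex in $s$ and the right side is affine, so the two endpoints suffice.

(ii) *$\Gamma_{\Lambda_{\bar r}}(y,s)\ge\Lambda_r(s)$ for $|y|\le r$.* For $s\le r$, the new value of $y$ lies in $[-\bar r,\bar r]$, so (9) gives equality. For $s>r$, convexity keeps the left side above the tangent $\ell_r(s)$.

(iii) *$\Lambda_{\bar r}\le2\ell_r$ on $[r,1]$.* This holds at $r$. It holds at $1$ because $1-e^{-2x}\le2(1-e^{-x})$. Convexity gives the rest.

Let $s_t$ be the parameter of worker $t$, and let $y^*$ be the clairvoyant's expected final average of $|y_i|$. Its expected Accuracy is at most $(1+y^*)/2$. By (i) and $\Lambda_r(y)\ge\ell_r(|y|)$,
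$$n\,\ell_r(y^*)\le k\sum_t\Lambda_r(s_t)\quad\text{for every }r.\tag{10}$$

Now run $\mathrm{US}_{2k}$. Let $\beta=1/\lceil n^{1/5}\rceil$. For $r\in\{\beta,2\beta,\dots,1-\beta\}$, let $X_r$ be the martingale part of $\sum_i\Lambda_{\bar r}(y_i)$ at time $T$. As in Step 2 of Appendix B, $\mathbb EX_r^2\le n\Lambda'(\bar r)^2$. Also $\Lambda'(\bar r)/\Lambda'(r)\le2\cosh x\le4/\beta$. Hence $N=\max_r|X_r|/\Lambda'(r)$ has mean $O(\beta^{-3/2}\sqrt n)=O(n^{4/5})$.

Let $R$ be the largest value of $|y|$ at which a question is ever assigned. After that HIT, at most $2k$ questions have $|y|<R$. This stays true, since all such questions are assigned in every later HIT.

Let $\bar y$ be the final average of $|y_i|$. If $R>1-\beta$, then $\bar y\ge1-\beta-2k/n$.

Otherwise let $r$ be the least grid point with $r\ge R$. By (iii), $\Lambda_{\bar r}(y_i)\le2\ell_r(\max\{|y_i|,r\})$. The average of these maxima is at most $\bar y+\beta+2k/n$. Using (ii) and then (10),
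$$2n\,\ell_r(\bar y+\beta+2k/n)\ge\sum_i\Lambda_{\bar r}(y_i)\ge2k\sum_t\Lambda_r(s_t)+X_r\ge2n\,\ell_r(y^*)-\Lambda'(r)N.$$

In both cases $\bar y\ge y^*-\beta-2k/n-N/(2n)$. The expected Accuracy of $\mathrm{US}_{2k}$ is $(1+\mathbb E\bar y)/2$, which proves the theorem. □

## E. PROOF FOR THEOREM 4

The *depth* of a question is $h=|\log_2\omega(p)|$. Its posterior error probability is $1/(1+2^h)$, which lies in $[2^{-h-1},2^{-h}]$. A *weak* worker is symmetric with $s=1/3$, so her answer changes $\log_2\omega(p)$ by $\pm1$. A *perfect* worker has $s=1$.

At integer depth $h$ we have $h-1\le\Lambda/\ln2\le h$. By (9), a weak answer raises $\Lambda/\ln2$ by $1/3$ in expectation. By optional stopping, driving a question from integer depth $h$ to integer depth $D\ge h$ takes at most $3(D-h+1)$ weak answers in expectation, and at most $3D$ if $h=0$.

Our clairvoyant policies give each worker $k$ unfinished questions while that many remain. Suppose the supply of answers exceeds the expected need by a constant factor greater than one. By the law of large numbers, all but fewer than $k$ questions are then finished with probability $1-o(1)$. Below, $n\to\infty$ with all other parameters fixed.

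**Instances for (a) and (b).** Let $x\in(0,1]$, and let $L$ be a large integer. Phase 1 has $\lfloor3Ln/k\rfloor$ weak workers. Phase 2 has $\lceil(1-x)n/k\rceil$ perfect workers. The clairvoyant drives $\lceil xn\rceil$ questions to depth $\lceil L/x\rceil-1$ and leaves the rest to phase 2. Its error rate is at most $2^{1-L/x}+o(1)$.

For any $m$-policy with $m\le Ck$, the depths after phase 1 satisfy
$$\mathbb E\sum_ih_i\le(CL+1)n.\tag{11}$$

**(a)** Take $C=m/k<2$ and $x=1/2$. Let $R$ be the largest depth at which $\mathrm{US}_m$ assigns a question in phase 1. After that phase, all depths are at most $R+1$, and all but $m$ are at least $R$. By (11), $\mathbb ER\le CL+2$ for large $n$.

Phase 2 reaches at most $Cn/2+m$ questions. By Jensen's inequality, the error rate is at least $(1-C/2-o(1))2^{-CL-4}$. For large $L$, this exceeds $2^{1-2L}$ by a positive constant.

**(b)** Choose $C\in(1,\frac e{e-1})$ with $m\le Ck$. Let $h(q)$ be the $\lceil qn\rceil$-th largest depth after phase 1. Since the policy is online, its law does not depend on $x$. Put $x(q)=1-(1-q)/C$. Then
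$$\int_0^1\frac{dq}{x(q)}=C\ln\frac C{C-1}>C.$$
So we can fix an integer $P$ with $\frac1P\sum_{i=2}^P1/x(i/P)>C$.

For $x=x(i/P)$, phase 2 reaches at most $(1-i/P)n+m$ questions. For large $n$, at least $n/(2P)$ unreached questions therefore have depth at most $h((i-1)/P)$. If the error rate is at most $2^{2-L/x}$, Jensen's inequality gives
$$\mathbb E\,h\big((i-1)/P\big)\ge L/x(i/P)-4-\log_2P.$$
Suppose this holds for all $i=2,\dots,P$. Since $h$ is nonincreasing, (11) gives
$$CL+1\ge\frac LP\sum_{i=2}^P\frac1{x(i/P)}-4-\log_2P,$$
which is false for large $L$. So for one of these finitely many values of $x$, the error rate exceeds $2^{2-L/x}$, and the policy falls short.

**(c)** Let $C=m/k$, let $n$ be a multiple of $km$, let $A$ be a large integer, and put $L=4CA+1$. The workers answer yes or no, and arrive in three phases.

| Phase | Workers | $M_1(\text{yes})$ | $M_0(\text{yes})$ |
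|---|---|---|---|
| 1 | $n/m$ | $1/2$ | $2^{-L-1}$ |
| 2 | $n/k$ | $1-2^{-A}$ | $0$ |
| 3 | $2n/k$ | $1$ | $1/2$ |

The clairvoyant ignores phase 1 and asks every question once in phase 2. In phase 3 it repeats each question that received a no, until it receives another no or $2^A$ yeses. This needs at most $3n/2$ answers in expectation, and $2n$ are available. Among finished questions, it errs only on negative ones that receive $2^A$ yeses. So its error rate is at most $2^{-2^A}+o(1)$.

The policy $\mathrm{US}_m$ asks every question once in phase 1. Call a question *marked* if it receives a yes, which gives it depth $L$. With probability $1-o(1)$, at least $n/5$ positive questions are marked and at least $n/3$ negative questions are unmarked.

Each unmarked negative question needs at least $4C$ answers in phase 2 to reach depth $L$. That phase has only $Cn$ answers. So at least $n/12$ questions stay below depth $L$, and no marked question is assigned in phase 2.

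In phase 3, a positive question gains one unit of depth per answer. At most $n/10$ questions receive more than $20C$ answers. Thus at least $n/10$ questions end with depth at most $L+20C$. The error rate is at least $(1/10-o(1))2^{-L-20C-1}$, which exceeds $2^{-2^A}$ by a positive constant when $A$ is large.

**(d)** Let $C=\lceil m/k\rceil$, $M=16C$, $P=40C$ and $D=M^P$. Let $b$ be a large multiple of $M^P$. For $j=1,\dots,P$, class $j$ has $n_j=bM^{-j}$ questions with prior depth $D-M^j$. The total number of questions is a fixed multiple of $b$.

Phase 1 has $\lceil4b/k\rceil$ weak workers. In scenario $j$, it is followed by $\lceil\sum_{i>j}n_i/k\rceil$ perfect workers.

In scenario $j$, the clairvoyant drives class $j$ to depth $D-M^{j-1}$, using at most $3b$ weak answers in expectation. It gives the classes $i>j$ to the perfect workers. The classes $i<j$ already have at least that depth. So its expected number of errors is at most $b\,2^{-D+M^{j-1}}+o(b)$.

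An online policy collects at most $5Cb$ answers in phase 1. Some class $j$ therefore receives at most $b/8$ of them in expectation. In expectation, at most $n_j/4$ of its questions receive more than $M^j/2$ answers. In scenario $j$, the perfect workers reach at most $Cn_j/(M-1)+m\le n_j/4$ questions.

So in expectation at least $n_j/2$ questions end with depth at most $D-M^j/2$. The expected number of errors is at least $\frac14bM^{-j}2^{-D+M^j/2}$. Since $M^j\ge M\ge16$,
$$M^j/2-M^{j-1}\ge\tfrac7{16}M^j>\log_2(4M^j).$$
The online policy thus makes $\Omega(b)$ more errors in expectation than the clairvoyant. □
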